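# The non-stochastic bandit problem with regret bounded by the square root of the total reward

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bandit problem in which $K$ arms are assigned arbitrary rewards in $[0,1]$ before play begins. Auer, Cesa-Bianchi, Freund and Schapire bounded the expected regret for the best arm by $O(\sqrt{KG_{\max}\ln K}+K\ln K)$, where $G_{\max}$ is the return of that arm. We give a player whose expected regret is
$$O\big(\sqrt{G_{\rm sum}}+K\ln K\big),$$
where $G_{\rm sum}\le KG_{\max}$ is the sum of the returns of all arms. The player knows only $K$, the bound holds at every horizon, and neither term can be lowered. In particular, if at most $s\ge2$ arms pay in each trial, the minimax regret is $\Theta(\sqrt{sT}+K\ln K)$ for all $T\ge K^{1+\delta}$, for any fixed $\delta>0$. We also show that, with a larger additive term, each arm need only be counted up to the last time at which it is close to the lead.

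**Keywords:** adversarial bandit problem, weak regret, sparse rewards

## 1 Introduction

In the adversarial bandit problem, a player pulls one of $K$ arms in each of $T$ trials and sees only the reward of that arm. The rewards are fixed in advance and are otherwise arbitrary. The *weak regret* is the amount by which the player's return falls short of $G_{\max}$, the return of the best arm. Auer, Cesa-Bianchi, Freund and Schapire [2, Theorems 3.1 and 4.1] showed that its expectation can be kept to $O(\sqrt{KG_{\max}\ln K}+K\ln K)$. They also proved a worst-case lower bound of order $\sqrt{KT}$, which Audibert and Bubeck [1] later matched.

These bounds charge every arm as if it paid as much as the best one. This is wasteful when, for instance, each visitor to a web page would click on only a few of the available advertisements. Kwon and Perchet [5] considered rewards with at most $s$ nonzero entries per trial, and left a gap between $\sqrt{sT}$ and $\sqrt{KT}$. Bubeck, Cohen and Li [3] narrowed it with the bound $10\sqrt{L\ln K}+20K\ln T$, where $L$ bounds the sum of the squares of all rewards. Later work removed the need to know the sparsity [11], but kept the logarithm in the leading term. For losses, Zhang [12] recently obtained $O(\sqrt{KL^*}+K)$, where $L^*$ is the loss of the best arm. This settles the case of sparse losses, because $KL^*$ is at most the total loss of all arms. For rewards the corresponding inequality goes the wrong way.

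Our main result, Theorem 3.1, is the bound $O(\sqrt{G_{\rm sum}}+K\ln K)$, where $G_{\rm sum}$ is the total reward of all arms. Its leading term is of smaller order than that of [2] by a factor between $\sqrt{\ln K}$ and $\sqrt{K\ln K}$. For binary rewards, and in the worst case over sparse rewards, it removes the factor $\sqrt{\ln K}$ from the bound of [3] and replaces $\ln T$ by $\ln K$. Theorem 5.1 shows that both remaining terms are necessary.

The method also helps when the rewards are not sparse. Theorem 4.1 counts the rewards of arm $i$ only up to the last time $\tau_i$ at which its return is within a given fraction of the leader's. The leading term is then at most of order $(\sum_i\tau_i)^{1/2}$, which can be polynomially smaller in $K$ than all the bounds above. Gaps between arms have been exploited before, under stochastic constraints [14] and for adversarial sequences [10]. In our bound the arms may drop out at arbitrary times, at no logarithmic cost in the leading term.

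The results have three limitations. We use in an essential way that the rewards are fixed before play. We also use that they are nonnegative, whereas [3] allows signed rewards and its sum of squares can be smaller than $G_{\rm sum}$. Finally, our constants are very large.

To see the difficulty, suppose that the set of paying arms is halved $\log_2K$ times, with the same total reward in each stage. Restarting a minimax optimal player in each stage gives a bound of order $\sqrt{G_{\rm sum}\ln K}$. Our player does not try to match the best arm in every stage. Instead, an arm that gains $a$ on a given baseline during a stage is noticed with probability proportional to $a/\sqrt{G_{\rm sum}}$, and is then remembered. If other arms interfere with this, the player profits from those arms. In either case it recovers a constant fraction of the baseline's regret, and a chain of such players recovers the rest.

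Several ingredients have precedents. Our counters are randomly started versions of Page's cumulative sums [7], combined by exponential weights [2, 4]. Peng and Zhang [9] and Peng and Rubinstein [8], in work on prediction with little memory, use a small pool with an eviction rule based on age, and they amplify a weak guarantee in layers. Zhang [13] uses subroutines that earn credit against a main learner to bound switching regret when the rewards are fixed in advance.

## 2 Notation and terminology

There are $K\ge2$ arms, and arm $i$ pays $x_i(t)\in[0,1]$ in trial $t$. Let
$$G_i(t)=\sum_{s\le t}x_i(s),\qquad G_{\max}(t)=\max_iG_i(t),\qquad G_{\rm sum}(t)=\sum_iG_i(t).$$
The return of a player $A$ is $G_A(t)$. We omit the argument when it is the horizon $T$. The letter $C$ denotes a universal constant that may change from line to line, and $v_+=\max\{v,0\}$. We often use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $v$ with probability at most $1/v$.

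After a pull with reward $x$, our players toss a private coin and declare a *success* with probability $x$. They learn only from successes. A mixture of arms can therefore be treated as an arm whose reward is the mean reward of the mixture.

We will reduce the bandit problem to a *phased problem*, in which the trials are divided into consecutive, possibly empty, phases. Phase $j$ has a *roster* of $n_j=k_j^{10}$ positions, where $k_j$ is a power of two no smaller than a large universal constant $k_0$. Each position holds an arm, and repetitions are allowed. Rewards, phases and rosters are all fixed in advance.

The player of a phased problem is told $n_j$ when phase $j$ begins. It may pull an arm by name or by position, but it learns which arm holds each position only when the phase ends. A *path* chooses an arm from the roster of each phase, using at most three distinct arms in all.

## 3 Upper bounds on the weak regret

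Our main theorem concerns the player **Sieve** of Figure 1.

**Theorem 3.1** *For every $K\ge2$, every assignment of rewards and every $T$,*
$$G_{\max}-\mathbf E[G_{\bf Sieve}]\le C\big(\sqrt{G_{\rm sum}}+K\ln K\big).$$

**Corollary 3.2** *If at most $s$ arms have nonzero reward in each trial, the expected weak regret of* **Sieve** *is at most $C(\sqrt{sT}+K\ln K)$.*

**Proof.** In this case $G_{\rm sum}\le sT$. □

The core of the argument is the following proposition, which is proved in Sections 6–8.

**Proposition 3.3** *For every $R>0$ there is a player* **Chain**$(R)$ *for phased problems with the following property. If a path earns $X_j$ in phase $j$, then the expected regret for that path is at most*
$$C\Big(R+R\sum_jk_j^{-1/2}+\frac1R\sum_jn_jX_j\Big).$$

We apply it through a *scout*. This is a procedure that takes some trials for its own use, sees the outcomes of those trials only, and hands the other trials to **Chain**$(R)$. The scout divides time into *epochs*, whose scales $g_m$ double from one epoch to the next. Before each trial it declares a nonempty set of arms *active*, and an active arm stays active until the epoch ends. It also supplies a default arm $0$. The *gated* version of arm $i$ equals arm $i$ while $i$ is active, and arm $0$ otherwise.

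The phases are defined as follows. In epoch $m$, let $k\ge k_0$ be the least power of two such that $k^{10}$ exceeds both $R/\sqrt{g_m}$ and the number of active arms. A new phase begins whenever $m$ or $k$ changes. Its roster lists arm $0$, then the gated arms in order of activation, and is padded with arm $0$. A position that is not yet filled is played as arm $0$, which agrees with its eventual holder. Thus, given the scout's entire history, **Chain**$(R)$ faces a phased problem.

A *route* follows one gated arm, or arm $0$, up to some epoch boundary, and another one afterwards. Let $\nu_m$ be the number of arms that are active in some trial of epoch $m$, and let $\bar\nu_m=\nu_m+R/\sqrt{g_m}$.

**Lemma 3.4** *Fix a history of the scout with $\sum_m\nu_mg_m\le2^{10}R^2$. Then*
$$\sum_m\bar\nu_mg_m\le CR^2.\tag{1}$$
*If a route earns $X_m$ in the handed trials of epoch $m$, then the expected regret of* **Chain**$(R)$ *for it, over the handed trials, is at most $C(R+R^{-1}\sum_m\bar\nu_mX_m)$.*

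**Proof.** Since $\nu_m\ge1$, we have $g_m\le2^{10}R^2$. Hence $\sum_m\sqrt{g_m}\le CR$, which gives (1). In epoch $m$ we have $n_j\le C\bar\nu_m$, and the $k_j$ are distinct powers of two exceeding $(R^2/g_m)^{1/20}$. Therefore
$$\sum_jk_j^{-1/2}\le C\sum_m(g_m/R^2)^{1/40}\le C.$$
A gated arm that is missing from a roster coincides with arm $0$ in that phase. So a route is a path, and Proposition 3.3 applies. □

---

**Algorithm Sieve**

**Initialization:** Let $\kappa=2^{-9}$ and $R_0=2^{10}K\ln K$. Arm $0$ has reward zero: it is played by pulling any arm and reporting failure.

**For** $R=R_0,2R_0,4R_0,\dots$ perform the following *run*.

1. Let $g_m=2^mR^2/K$. Set $m=0$ and $\hat G_i=\kappa g_0$ for all $i$. Start **Chain**$(R)$.
2. While $\sum_i\hat G_i<R^2$, play one trial as follows.
   - Arm $i$ is active if $\hat G_i\ge\kappa g_m$. Let $b_i=R$ if it is active, and $b_i=\kappa g_m$ otherwise.
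   - The scout selects at most one arm, arm $i$ with probability $1/b_i$. It pulls that arm and adds $b_i$ to $\hat G_i$ on success. If it selects none, the trial is handed to **Chain**$(R)$.
   - If $\max_i\hat G_i\ge g_m$, increase $m$ by one.

*Figure 1: The player of Theorem 3.1.*

---

Since $R\le\kappa g_0$, the scout takes a trial with probability at most $K/R\le1/2$. The conditional mean of the increment of $\hat G_i$ in trial $t$ is $x_i(t)$.

**Lemma 3.5** *For any fixed arm $i^*$, the expected regret for $i^*$ over a run with parameter $R$, cut off at time $T$, is at most $CR$ given the history before the run.*

**Proof.** An arm that is active in epoch $m$ has $\hat G_i\ge\kappa g_m$, and $\sum_i\hat G_i<R^2$ before every trial. Hence $\sum_m\nu_mg_m\le2R^2/\kappa$, as Lemma 3.4 requires. There are at most $2+\log_2K$ epochs, and all estimates stay below $2g_m$ through the end of epoch $m$.

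Let $N_i$ count the scout's successes on arm $i$ while it is active. Let $\tilde G_i$ be the reward so far of gated arm $i$ in the handed trials. Both $\exp(\tilde G_i/(4R)-N_i)$ and $\exp(N_i-8\tilde G_i/R)$ are supermartingales. Indeed, when $i$ is active and has reward $x$, their expected growth factors are at most
$$e^{x/(4R)}-\frac{(1-e^{-1})x}R\le1\qquad\text{and}\qquad1+\frac{(e-1)x}R-\frac{1-e^{-8x/R}}2\le1.$$
By Ville's inequality there is a random $U\ge0$, with $\mathbf P\{U\ge v\}\le2Ke^{-v}$, such that for all arms and all times
$$\tilde G_i\le4RN_i+4RU,\qquad RN_i\le8\tilde G_i+RU.\tag{2}$$
The variable $U'=(U-\ln2K)_+$ has mean at most $1$.

We now choose a route. If $i^*$ is always active, follow it throughout and put $g^*=0$. Otherwise, consider the last epoch that begins with $i^*$ inactive, and let $g^*$ be its scale. This is not epoch $0$. Let $i'$ be the arm whose estimate ended the preceding epoch. The route follows gated $i'$ before this boundary and gated $i^*$ after it.

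At the boundary, the initial value of any estimate and its increments while inactive total less than $\kappa g^*$. So $RN_{i'}\ge g^*/4$, while $RN_{i^*}\le\kappa g^*$. Using (2) and $R\ln2K\le\kappa g_0$, we get at that time
$$\tilde G_{i'}-\tilde G_{i^*}\ge g^*/32-4\kappa g^*-5RU\ge2\kappa g^*-5RU'.$$
On the other hand, the expected reward of $i^*$ while inactive equals the expected sum of the increments of its estimate while inactive. This is at most $2\kappa\mathbf E[g^*]$.

If $P_t$ is the conditional probability that the scout takes trial $t$, then the expected reward of $i^*$ in the scout's trials is
$$\mathbf E\sum_tP_t\,\Delta\hat G_{i^*}(t)\le\mathbf E\sum_m2g_m\Big(\frac{\nu_m}R+\frac K{\kappa g_m}\Big)\le CR.$$
Altogether, the route's expected earnings in the handed trials are at least the expected reward of $i^*$ in the whole run, minus $CR$.

Finally, (2) gives $X_m\le8g_m+4RU$, and (1) gives $\sum_m\bar\nu_m\le CR^2/g_0=CK$. By Lemma 3.4, the expected regret for the route is at most $C(R+K\,\mathbf E[U])\le CR$. □

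**Proof of Theorem 3.1.** A run ends only after its estimates have grown by $(1-\kappa)R^2$ in total. By Markov's inequality, this happens by time $T$ with probability at most $2G_{\rm sum}/R^2$. Lemma 3.5, applied to the best arm, bounds the expected regret by
$$CR_0+C\sum_{R=2R_0,4R_0,\dots}R\min\{1,8G_{\rm sum}/R^2\}\le C\big(K\ln K+\sqrt{G_{\rm sum}}\big).\qquad\square$$

## 4 Bounds that count only the arms in contention

Fix $\gamma\in(0,1)$. Let $\tau_i$ be the last $t\in\{0,\dots,T\}$ with $G_i(t)\ge(1-\gamma)G_{\max}(t)$, and let
$$G_{\rm con}=\sum_iG_i(\tau_i)\le\min\Big\{G_{\rm sum},\sum_i\tau_i\Big\}.$$

**Theorem 4.1** *There is a player $A$, given only $K$, $T$ and $\gamma$, such that for every assignment of rewards*
$$G_{\max}-\mathbf E[G_A]\le C\big(\sqrt{G_{\rm con}}+\gamma^{-2}K\ln^2(KT)\big).$$

For example, let all rewards lie in $[1/4,3/4]$, so that the bounds of [1, 2, 3, 12] are all of order at least $\sqrt{KT}$. If all but $s$ arms are out of contention after time $sT/K$, the leading term of Theorem 4.1 is $O(\sqrt{sT})$.

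**Proof.** We use a different scout. Put
$$\beta=\gamma/120,\qquad\lambda=\ln(3KT^2),\qquad g_m=2^{m+1}K\lambda/\beta^2,\qquad b_m=\beta^2g_m/\lambda.$$
The estimates $\hat G_i$ start at zero. In epoch $m$ the scout pulls each arm with probability $1/b_m$ and adds $b_m$ to its estimate on success. The epoch ends when some estimate reaches $g_m$. Arm $i$ becomes active once $\hat G_i\ge\max_l\hat G_l-12\beta g_m$.

Let $N_i$ count the successes on arm $i$ in the current epoch. Arm $0$ is the mixture with weights $q_i\propto(1+\beta)^{N_i}$. Let $R$ be the least power of two such that $R^2$ is at least the current value of $\sum_m\nu_mg_m$. We restart **Chain**, but not the scout, whenever $R$ changes.

Within an epoch, drop the index $m$. Let $Z_i$, for $0\le i\le K$, be the reward of arm $i$ so far in the epoch, and let $W=K^{-1}\sum_i(1+\beta)^{N_i}$. A success on arm $i$ has probability $x_i(t)/b$ and multiplies $W$ by $1+\beta q_i$. Hence
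$$(1\pm\beta)^{N_i}e^{\mp\beta Z_i/b},\qquad We^{-\beta Z_0/b},\qquad W^{-1}e^{\beta Z_0/(2b)}$$
are supermartingales. With probability at least $1-1/T$, none of them reaches $e^\lambda$ in any epoch. The complementary event contributes at most $1$ to the expected regret, so we work on the good event.

Taking logarithms, and using $bN_i\le2g$ and $\lambda b/\beta=\beta g$, we obtain for $1\le i\le K$
$$|Z_i-bN_i|\le3\beta g,\qquad bN_i-3\beta g\le Z_0\le5g.$$
Summing over epochs shows that throughout epoch $m$
$$|G_i-\hat G_i|\le6\beta g_m,\qquad G_0\ge\max_i\hat G_i-6\beta g_m.\tag{3}$$

When arm $i$ is activated in an epoch $m\ge1$, the largest estimate is at least $g_m/2$. By (3), at that time $G_i\ge g_m/3$ and $G_{\max}-G_i\le24\beta g_m\le\gamma G_{\max}$. So $g_m\le3G_i(\tau_i)$. It follows that there are $O(\ln KT)$ epochs, and that
$$\sum_m\nu_mg_m\le Kg_0+6G_{\rm con}.$$

Let $t_0$ be the last trial in which the best arm $i^*$ is inactive, or $0$ if there is none. By (3), arm $0$ has earned at least as much as $i^*$ before that trial. Following arm $0$ through $t_0$ and $i^*$ afterwards is a route. Over all trials it earns at least $G_{\max}-1$, and it earns at most $8g_m$ in epoch $m$.

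By Lemma 3.4, each run of **Chain** has expected regret at most $CR$ for this route. These bounds sum to at most $C\sqrt{Kg_0+G_{\rm con}}$. The route's reward in the scout's trials is at most that of arms $0$ and $i^*$ together. Stopping when the good event first fails, we bound its expectation by $1$ plus $8g_mK/b_m=8K\lambda/\beta^2$ per epoch. Adding the terms proves the theorem. □

## 5 Lower bounds on the weak regret

Corollary 3.2 is optimal as soon as the horizon is polynomially larger than the number of arms.

**Theorem 5.1** *For every $\delta>0$ there is $c_\delta>0$ with the following property. If $2\le s\le K$ and $T\ge K^{1+\delta}$, then every player has expected weak regret at least $c_\delta(\sqrt{sT}+K\ln K)$ on some assignment with at most $s$ nonzero rewards per trial.*

Appendix A contains the proof. The case $s=2$, $T=K^2$ has $\sqrt{G_{\rm sum}}=O(K)$, so the additive term of Theorem 3.1 cannot be reduced.

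## 6 Counters

We turn to Proposition 3.3. Its inequality is linear in the rewards. We may therefore draw all success coins and mixtures in advance and condition on them. From now on all rewards are $0$ or $1$.

Suppose the player is given a *baseline*: a sequence of pulls, fixed in advance and revealed one trial at a time. Its reward $y(t)$ is seen only if it is played. The player's *surplus* is the expected sum of its rewards minus those of the baseline. For an interval $I$, write $y(I)=\sum_{t\in I}y(t)$, and similarly $x_i(I)$. The *advantage* of $i$ on $I$ is $a_i(I)=x_i(I)-y(I)$.

Our basic tool is the *bank* of Figure 2. It is in charge of each trial independently with probability $1/4$.

---

**Procedure Bank**

**Parameters:** $M\ge2$ counters and a tilt $\vartheta\in(0,1/5]$. Let $z=1+\vartheta$. Each counter $c$ has a *group* of arms or positions.

**State:** Counter $c$ has an integer value $h_c\ge0$, initially $0$. When $h_c>0$, one member of its group is its *occupant*.

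To *play* $c$, draw a *label*. With probability $\vartheta/8$ it is a uniformly random member of the group, and otherwise it is blank. If $h_c>0$, pull the occupant. If $h_c=0$, pull the label, or the baseline if the label is blank.

**In each trial in the bank's charge,** do one of the following.

1. With probability $1/3$, *test* a uniformly random counter $c$ by playing it. If a member was pulled and succeeded, make it the occupant and add $1$ to $h_c$.
2. With probability $z/(3M)$, *calibrate*: pull the baseline and, on success, subtract $1$ from every positive counter.
3. With probability $1/3$, *exploit*: play a counter drawn with probabilities $q_c\propto z^{h_c}$, and change nothing.
4. Otherwise, pull the baseline.

*Figure 2: A bank of counters.*

---

In any trial, a given counter is tested with probability $w=1/(12M)$, and calibration has probability $wz$. The *score* of counter $c$ is $h_c/w$. The bank's *resolution* is $r=1/(w\vartheta)$.

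At the end of a trial, counters may be lowered from outside, though not below zero. The bank may also be *reset*, which sets all counters to zero and allows new groups. The end of a phase counts as a reset. If $V^{(1)},V^{(2)},\dots$ are the largest scores just before the resets, the bank's *yield* is
$$\sum_p\big(V^{(p)}-2r\ln M\big)_+.$$

**Lemma 6.1** *In a phase in which the baseline earns $Y$, the surplus from the trials in the bank's charge is at least $\mathbf E[\text{yield}]/24-\vartheta Y/6$.*

**Proof.** Fix a trial and condition on the past. Let $d_c$ be the expected reward of playing $c$, minus the baseline's reward $y$. Let $\Delta$ denote the change made by the bank itself in this trial. If $c$ has an occupant with reward $x$, then $d_c=x-y$ and
$$\mathbf E\Delta h_c=w(x-zy),\qquad\mathbf E\Delta z^{h_c}=z^{h_c}w\vartheta(x-y).$$
If $h_c=0$ and the group has mean reward $\bar x$, then $d_c=\vartheta(\bar x-y)/8$, $\mathbf E\Delta h_c=w\vartheta\bar x/8$ and $\Delta z^{h_c}=\vartheta\Delta h_c$. In both cases
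$$\mathbf E\Delta h_c\le w(d_c+\vartheta y),\qquad\mathbf E\Delta z^{h_c}\le z^{h_c}(d_c+\vartheta y)/r.\tag{4}$$

Tests contribute $w\sum_cd_c$ to the surplus in this trial. The changes $\Delta h_c$ have a nonnegative sum over the phase. So by (4), tests contribute at least $-\vartheta Y/12$ in all.

Exploitation contributes $\frac1{12}\sum_cq_cd_c$. Let $\Phi=\ln(M^{-1}\sum_cz^{h_c})$. By (4),
$$r\,\mathbf E\Delta\Phi\le\sum_cq_cd_c+\vartheta y.$$
The potential $\Phi$ is zero initially and after each reset, and lowering a counter decreases it. Since $\ln z\ge\vartheta/2$, we have $r\Phi\ge\frac12(V^{(p)}-2r\ln M)_+$ just before reset $p$. So exploitation contributes at least $\mathbf E[\text{yield}]/24-\vartheta Y/12$ in all. The other pulls contribute zero. □

For a member $i$ of the group of $c$, define a walk $S_i$. It steps by $+1$ when $c$ is tested and $x_i(t)=1$, and by $-1$ when the bank calibrates and $y(t)=1$. The walk is defined whether or not $i$ is pulled, and it is independent of the labels. We write $S_i(I)$ for the sum of its steps in $I$.

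Consider any integer walk $S$ with steps at most $1$, on an interval $I$ ending at $t_1$. Call $s\in I$ a *ladder trial* if $S([s,t])>0$ for all $t\in[s,t_1]$. Its *height* is $S([s,t_1])$. Distinct ladder trials have distinct heights. Moreover, every integer $l$ with $1\le l\le S(I)$ is a height: take the last $s$ with $S([s,t_1])\ge l$.

Suppose a ladder trial of $S_i$ has label $i$, no other member occupies the counter at that time, and there are no outside changes. Then $i$ occupies the counter from that trial through $t_1$, and the final value is at least the height.

**Lemma 6.2** *Let $I$ be a fixed interval with $a=a_i(I)>0$ and $a\ge30\vartheta y(I)$.*

*(a) $\mathbf P\{S_i(I)\le wa/2\}\le e^{-a/(4r)}$.*

*(b) Suppose the group is $\{i\}$ and there are no outside changes during $I$. Then the counter's score $V$ at the end of $I$ satisfies*
$$\mathbf P\{V<a/4\}\le2e^{-a/(32r)},\qquad\mathbf E(a/4-V)_+\le6r.$$

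**Proof.** A step $\sigma$ of $S_i$ satisfies $\mathbf Ez^{-\sigma}=1-w\vartheta(x_i-z^2y)/z$. Also $x_i(I)-z^2y(I)\ge0.9a$ and $z\le1.2$. Markov's inequality bounds the probability in (a) by $z^{wa/2}e^{-3a/(4r)}\le e^{-a/(4r)}$.

If $S_i(I)>wa/2$, at least $wa/4$ ladder trials have height above $wa/4$. All their labels are blank with probability at most $(1-\vartheta/8)^{wa/4}\le e^{-a/(32r)}$. This gives the first part of (b). The second follows from $\frac a2e^{-a/(32r)}\le16r/e$. □

## 7 The surplus in a single phase

Consider a phase with $n=k^{10}$ positions in which the baseline earns $Y$. Put $\theta=n/R$ and $D=R/k$, and assume $\theta\le1/5$. Each trial is assigned uniformly at random to one of four banks.

| Bank | Counters | Tilt | Groups | Resolution |
|---|---|---|---|---|
| census | $n$ | $\theta$ | one for each position | $12R$ |
| sensor | $k^5$ | $\theta/k^3$ | one independent uniform position each | $12R/k^2$ |
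| nursery | $n/k$ | $\theta$ | a uniformly random partition of the positions into sets of size $k$ | $12D$ |
| memory | $k$ | $\theta$ | one arm each, chosen in Section 8 | $12R/k^9$ |

When a score in the sensor reaches $D/4$, there is an *alarm*. The sensor is then reset with fresh positions, and every nursery counter is lowered by $\lceil1/\theta\rceil$, stopping at zero. At the end of the phase, the *winner* is the arm that occupies the largest nursery counter, if that counter is positive. Ties are broken by index.

The nursery does the searching. The census collects very large advantages. The sensor collects advantages shared by many positions, and its alarms keep those positions from filling the nursery.

Define
$$u=R/\sqrt k+\theta Y,\qquad B=u+\mathbf E[\text{sum of the four yields}].$$
By Lemma 6.1,
$$\text{surplus in the phase}\ge B/24-2u.\tag{5}$$
For $k_0$ large, $2r\ln M\le R/\sqrt k$ in both the nursery and the memory. Hence, in each of these two banks,
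$$\mathbf E[\text{largest final score}]\le B.\tag{6}$$

Let $\varepsilon=10^{-6}$. The next lemma shows that an advantage which $B$ does not already pay for is noticed with probability proportional to its size.

**Lemma 7.1** *Suppose an arm on the roster has advantage $a\ge B/\varepsilon$ over the phase. Then $a<R$, and with probability at least $a/(1536R)$ this arm is the winner with a score above $a/8$.*

**Proof.** Let $i^*$ be a position that holds the arm. Throughout, $k_0$ is taken sufficiently large.

*Step 1: all totals are moderate.* Let $a'\ge a$ be the largest advantage of any position over the phase. Since $\theta Y\le B\le\varepsilon a'$, Lemma 6.2(b) applies to the census and gives
$$\varepsilon a'\ge B\ge a'/4-72R-24R\ln n.$$
Hence $a'\le kR$ and $\theta Y\le kR$. It follows that $Y\le kR^2/n$, and that every position earns at most $2kR^2/n$.

*Step 2: the other members of the nursery group of $i^*$ rarely gain on the baseline.* Each alarm adds at least $D/8$ to the sensor's yield. So with probability at least $0.99$,
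$$\text{number of alarms}\le800\varepsilon a/D<k^2.\tag{7}$$
The alarms cut the phase into *periods*. Call a position *exceptional* in a period if it has advantage at least $D$ on some subinterval that omits the period's last trial.

Condition on the history up to the start of a period. For each position $i$, let $t_i$ be the first trial of the phase that ends an interval, beginning no earlier than the period, on which $i$ has advantage at least $D$. Put $t_i=\infty$ if there is none. Let $t^*$ be the $k^6$-th smallest of the $t_i$. If $t^*=\infty$, or if there is an alarm by time $t^*$, then fewer than $k^6$ positions are exceptional in the period.

Suppose $t^*<\infty$. The sensor contains a position with $t_i\le t^*$, except with probability $(1-k^{-4})^{k^5}\le e^{-k}$. Since $30(\theta/k^3)Y\le D$, we can apply Lemma 6.2(b) to that position, with the sensor imagined to run on without resets. It shows that there is an alarm by time $t^*$, except with probability $2e^{-k/384}$.

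Take a union bound over the first $k^2$ periods. With probability at least $0.98$, inequality (7) holds and at most $k^8$ positions are ever exceptional. The nursery partition is independent of the sensor. So the chance that one of these positions is another member of the group of $i^*$ is at most $2/k$.

Let $\tilde a_i(I)$ be four times the advantage of $i$ on those trials of $I$ that are assigned to the nursery. By Kolmogorov's inequality and Step 1, the bound $|\tilde a_i(I)-a_i(I)|\le D$ holds for all intervals $I$, except with probability $36k^3/n$.

Let $\mathcal T$ be the event that every other member $i$ of the group of $i^*$ satisfies this bound and is never exceptional. We have shown that $\mathcal T$ and (7) hold together with probability at least $0.95$. On $\mathcal T$, such a member has advantage at most $D+1\le2D$ on any subinterval of a period. Hence, if $I$ contains $A(I)$ alarms,
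$$\tilde a_i(I)\le(2A(I)+3)D.\tag{8}$$

*Step 3: the counter of $i^*$ is usually available.* From now on $w$, $z$ and $r$ refer to the nursery, and $c$ is the counter of $i^*$. Let $\bar S_i$ be the walk $S_i$ with an extra step $-\lceil1/\theta\rceil$ at each alarm. Alarms occur in sensor trials, so they never coincide with other steps. The remarks on ladder trials then apply to $\bar S_i$ with the lowering included.

Let $\mathcal G$ be generated by the assignment of trials to banks, the sensor's draws and the nursery partition. It determines $\mathcal T$. Given $\mathcal G$, the nursery's draws in different trials are independent.

Condition on $\mathcal G$, assume $\mathcal T$, and fix a trial $s$ and a member $i\ne i^*$. In a nursery trial, a step $\sigma$ of $S_i$ has $\mathbf Ez^\sigma=1+4(x_i-y)/r$. So, for $I=[s',s)$, the quantity
$$z^{S_i(I)}e^{-\tilde a_i(I)/r}$$
is a supermartingale as $s'$ decreases. By (8), together with $r=12D$ and $z^{1/\theta}\ge2$, it is at least $\frac12z^{\bar S_i(I)}$. Ville's inequality shows that $H_i=\max_{s'\le s}\bar S_i([s',s))$ has $\mathbf P\{H_i\ge l\mid\mathcal G\}\le2z^{-l}$. Thus $\mathbf E[H_i\mid\mathcal G]\le2/\theta$.

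Call $s$ *blocked* if a member other than $i^*$ occupies $c$ when trial $s$ begins. If $i$ does so, then some ladder trial of $\bar S_i$, on the part of the phase before $s$, has label $i$. There are at most $H_i$ such ladder trials. Each has label $i$ with probability $p=\theta/(8k)$, independently of the walks. Therefore, on $\mathcal T$,
$$\mathbf P\{s\text{ is blocked}\mid\mathcal G\}\le kp\cdot2/\theta=1/4.\tag{9}$$

*Step 4: $i^*$ wins.* Put
$$v=\lceil wa/8\rceil,\qquad v'=\min\{v,\lfloor1/(4p)\rfloor\},\qquad\mu=pv'.$$
Then $\min\{a/(768R),1/8\}\le\mu\le1/4$. Let $F$ be the event that $\mathcal T$ holds, that $\bar S_{i^*}$ totals at least $2v$ over the phase, and that all nursery counters other than $c$ end with value at most $v$.

By Lemma 6.2(a), $S_{i^*}$ totals more than $wa/2$, except with probability $e^{-\sqrt k/48}$. Each alarm subtracts at most $2/\theta=24wD$, so under (7) the alarms subtract at most $wa/8$. Also $3wa/8\ge2v$, because $wa\ge\sqrt k/12$. By (6), some final nursery score exceeds $a/8$ with probability at most $8\varepsilon$. Hence $\mathbf P\{F\}\ge0.9$.

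Call a trial *good* if it is a ladder trial of $\bar S_{i^*}$ on the whole phase, its height lies in $(v,v+v']$, and its label is $i^*$. The event $F$ does not depend on the labels drawn at $c$, and on $F$ exactly $v'$ ladder trials have such heights. So $F$ holds and a good trial exists with probability at least
$$0.9(\mu-\mu^2/2)\ge3\mu/4.$$

Given $\mathcal G$, whether $s$ is good depends on the draws from trial $s$ onwards, and whether it is blocked depends on earlier draws. The conditional expected number of good trials is at most $\mu$. By (9), the probability that $\mathcal T$ holds and some good trial is blocked is at most $\mu/4$.

Thus, with probability at least $\mu/2$, the event $F$ holds and some good trial is not blocked. Then $i^*$ ends with a value above $v$, and so it wins with a score above $a/8$. Such a score has probability at most $8\varepsilon$. Hence $\mu/2\le8\varepsilon$, which forces $a<R$ and $\mu/2\ge a/(1536R)$. □

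## 8 The regret over many phases

The player **Improve**$(R)$ of Figure 3 uses the memory bank to follow the winners of earlier phases. It depends on a universal constant $\eta\in(0,1/5]$, which is fixed in Lemma 8.2.

---

**Algorithm Improve**$(R)$

**State:** A list of *records*, initially empty. A record consists of an arm and a number, its *total*.

**For each phase** $j$: if $\theta_j=n_j/R>\eta/2$, *skip* the phase by playing the baseline throughout. Otherwise do the following.

1. Scan the records from youngest to oldest. Keep a record if its total exceeds that of the last record kept (zero if there is none) by at least $R/k_j$. Stop once $k_j$ records are kept, and discard all others.
2. Give the $l$-th memory counter the arm of the $l$-th record kept. Give the remaining counters an arbitrary arm.
3. Play the phase as in Section 7, with fresh randomness.
4. Add to each total the final score of its counter. If there is a winner, create a record for it whose total is its score.

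*Figure 3: A player that improves on a baseline.*

---

What happens to a record never depends on older records. This is the source of independence in the next proof. Write $B_j$, $u_j$ and $Y_j$ for the quantities of Section 7 in phase $j$.

**Lemma 8.1** *There is a universal constant $C_1$, independent of $\eta$, with the following property. For any arm $i$, the positive parts of its advantages, over the unskipped phases in which it is on the roster, sum to at most $C_1(R+\sum_jB_j)$. The last sum is over all unskipped phases.*

**Proof.** Delete the skipped phases. Call a phase *significant* if Lemma 7.1 applies to $i$ in it. The other phases contribute at most $\sum_jB_j/\varepsilon$. Let $a_j$ be the advantage of $i$ if phase $j$ is significant, and $0$ otherwise. Then $0\le a_j<R$.

Cut the phases into consecutive blocks with $\sum a_j\in[4R,5R)$, leaving a remainder with sum below $4R$. It suffices to show that every block satisfies
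$$\sum B_j\ge(1-e^{-1/1536})R/32.\tag{10}$$
Fix a block. Split it into a first part with $\sum a_j\in[2R,3R)$ and a second part, which then has $\sum a_j\ge R$.

Let $V_j$ be the largest final score in the nursery and the memory in phase $j$. For each memory counter, consider the final score it would have had if given arm $i$, with the same draws. Let $\xi_j\ge0$ be the largest shortfall of these scores below $a_j/4$. Lemma 6.2(b) gives $\mathbf E\xi_j\le72R/k_j^8\le B_j$. Put
$$\omega_j=V_j+\xi_j+R/k_j.$$
By (6), $\mathbf E\omega_j\le4B_j$. Let $\Omega$ be the event that $\sum\omega_j\le R/8$ over the block. We show that $\mathbf P\{\Omega\}\le e^{-1/1536}$. Markov's inequality then gives (10).

Call a phase $j$ of the first part *safe* if a record of arm $i$, created at the end of phase $j$ with total $a_j/8$, would be kept in all later phases of the block. This event depends only on the draws of the phases after $j$. If $j$ is safe, a record with a larger initial total is kept as well.

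Suppose that $\Omega$ holds and $j$ is not safe, the record being discarded at the start of phase $j'$. Its total is then at least
$$a_j/8+\sum_{j<l<j'}(a_l/4-\xi_l).$$
Every younger record has total at most $\sum_{j<l<j'}V_l<R$, so fewer than $k_{j'}$ younger records are kept. The record was therefore discarded because its total was below $R/k_{j'}+\sum_{j<l<j'}V_l$. Consequently
$$\sum_{j\le l<j'}a_l\le8\sum_{j<l\le j'}\omega_l.$$
Cover the unsafe phases by disjoint intervals $[j,j')$, always starting from the first unsafe phase not yet covered. This shows that, on $\Omega$, the unsafe phases have $\sum a_j\le R$. The safe phases therefore have $\sum a_j\ge R$.

Let $E_j$ be the event that $i$ wins phase $j$ with a score above $a_j/8$. It depends only on the draws of phase $j$. By Lemma 7.1 its probability is at least $p_j=a_j/(1536R)$. Integrating out the phases from earliest to latest gives
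$$\mathbf E\prod_{j\text{ safe}}\frac{\mathbf 1\{E_j\text{ fails}\}}{1-p_j}\le1.\tag{11}$$
If $E_j$ occurs for a safe $j$, then $i$ is in the memory throughout the second part. There $V_l+\xi_l\ge a_l/4$, so $\sum\omega_l\ge R/4$ and $\Omega$ fails. Hence on $\Omega$ the product in (11) is at least $e^{1/1536}$, which proves the claim. □

Fix a path that earns $X_j$ in phase $j$, and put
$$\Sigma=\sum_jk_j^{-1/2},\qquad\Psi=\sum_jn_jX_j.$$

**Lemma 8.2** *With $\eta=\min\{1/5,1/(72C_1)\}$, the surplus of* **Improve**$(R)$ *over any baseline is at least*
$$\eta\sum_j(X_j-Y_j)-R(1+2\Sigma)-2\Psi/R.$$

**Proof.** Apply Lemma 8.1 to each of the at most three arms of the path, and use (5). The surplus is at least
$$-R+\sum_{j\text{ unskipped}}\Big(\eta(X_j-Y_j)_+-2\theta_jY_j-2R/\sqrt{k_j}\Big).$$
In an unskipped phase $2\theta_j\le\eta$, so
$$\eta(X_j-Y_j)_+-2\theta_jY_j\ge\eta(X_j-Y_j)-2\theta_jX_j.$$
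In a skipped phase the right-hand side is at most zero, so these phases may be added to the sum. □

It remains to turn this constant-factor improvement into a regret bound. The player of Figure 4 does so by using each copy of **Improve** as the baseline of another.

---

**Algorithm Chain**$(R)$

**Initialization:** Choose $\Lambda\ge1$ with $\Lambda(1-\eta)^\Lambda\le1/R$. Let $\alpha_1,\dots,\alpha_\Lambda$ be probabilities with $\alpha_\ell\propto(1-\eta)^\ell$. Layer $\ell$ is a copy of **Improve**$(\sqrt{\alpha_\ell}R)$. Layer $\Lambda+1$ always proposes the first position.

**In each trial:**

1. For $\ell=\Lambda,\dots,1$, layer $\ell$ draws a proposed pull, with the proposal of layer $\ell+1$ as its baseline.
2. Draw one layer independently, according to $\alpha$, and make its pull.
3. Only that layer sees the outcome and updates. The others discard their draws for this trial.

*Figure 4: The player of Proposition 3.3.*

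---

**Proof of Proposition 3.3.** Let $\rho_\ell$ be the expected regret, for the path, of the proposals of layer $\ell$ over all trials. The choice of layer in a trial is independent of the proposals in that trial. So the expected regret of **Chain**$(R)$ is $\sum_\ell\alpha_\ell\rho_\ell$.

Condition on all choices of layers and on the draws of layers $\ell+1,\dots,\Lambda$. This fixes the baseline of layer $\ell$. On its own trials, that layer is exactly **Improve** playing a phased problem. Apply Lemma 8.2 and take expectations to obtain
$$\alpha_\ell\rho_\ell\le(1-\eta)\alpha_\ell\rho_{\ell+1}+\sqrt{\alpha_\ell}\,Q,\qquad\text{where }Q=R(1+2\Sigma)+2\Psi/R.$$
We have $\rho_{\Lambda+1}\le\Psi$ and $\sum_{s\ge0}(1-\eta)^{s/2}\le2/\eta$. Unrolling the recursion gives
$$\rho_\ell\le\frac{2Q}{\eta\sqrt{\alpha_\ell}}+(1-\eta)^{\Lambda+1-\ell}\Psi.$$
Since $\alpha_\ell\le(1-\eta)^{\ell-1}$, we conclude that
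$$\sum_\ell\alpha_\ell\rho_\ell\le\frac{4Q}{\eta^2}+\Lambda(1-\eta)^\Lambda\Psi\le C\Big(R+R\Sigma+\frac\Psi R\Big).\qquad\square$$

## A Proof of Theorem 5.1

By [2, Theorem 5.1], every player on $s\ge2$ arms has expected weak regret at least $\frac1{20}\min\{\sqrt{sT},T\}$ on some assignment. Adding $K-s$ arms that never pay cannot help the player. Since $T\ge s$, this gives the lower bound $\sqrt{sT}/20$. It remains to prove a lower bound of order $K\ln K$, and for this we may assume that $K$ is large in terms of $\delta$.

We compare indistinguishable assignments, in the manner of Lai and Robbins [6]. In the reference assignment, arm $1$ always pays $1/4$ and the other arms pay nothing. Consider the windows $(t,2t]$, where $t$ is a power of two between $K^{1+\delta/2}$ and $K^{1+\delta}/2$. They are disjoint, and there are at least $\frac\delta2\log_2K-2$ of them. For $i\ne1$, let $q_{i,t}$ be the probability, under the reference assignment, that the player pulls arm $i$ during $(t,2t]$.

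If every $q_{i,t}$ exceeds $1/3$, the expected regret on the reference assignment is at least
$$\frac{K-1}{12}\Big(\frac\delta2\log_2K-2\Big).$$

Otherwise, choose $i$ and $t$ with $q=q_{i,t}\le1/3$. Change the assignment so that arm $i$ pays $1$ during $(t,2t]$ and no arm pays after time $2t$. At most two arms pay in any trial, and $G_{\max}=t$. Through time $2t$ the player sees no difference until it pulls $i$ in the window, so it does so with probability $q$. Its return is at most $5t/4$ if it does, and at most $t/2$ if it does not. Its expected regret is therefore at least
$$(1-q)\frac t2-q\frac t4\ge\frac t4\ge\frac\delta8K\ln K.$$

In both cases the regret is of order at least $K\ln K$. The larger of the two lower bounds is at least their average, which proves the theorem. □
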